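# How much natural friction does link damping injection need in planar robots with flexible joints?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a saturated position-feedback controller that damps the links of a planar flexible-joint robot through its motors. For diagonal gains and positive viscous motor friction, an energy argument certifies global stability if the link friction exceeds an explicit multiple of the squared link gain. We prove that, for small link gains, two-link robots need no link friction at all. For four-link robots, in contrast, the constant in the certificate cannot be improved, even though the linearization remains Hurwitz. We also construct a three-link robot, with identical drives and a folded reference, that has an attracting oscillation at 80% of the certified friction for all small link gains.

## 1 Introduction

A robot with flexible joints can be regulated globally by feeding back the motor variables alone [3], and a filter can replace the velocity sensors [4]. Such controllers act on link vibrations only indirectly. Model-based designs can place the damping on the links [5], at the cost of higher derivatives and unbounded torques.

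Wesselink, Borja and Scherpen [1] use a simpler device: they apply a saturated, filtered derivative of the link positions to the motors. Its low-frequency gain $R_l^{-1}$ will be called the *link gain*. This feedback is not collocated, so it can supply energy, and their proof relies on the viscous friction $D_l$ of the links and $D_m$ of the motors to absorb it. They require $4R_l>D_l^{-1}+D_m^{-1}$. The generalization in [2, Proposition 4] contains free scalings, and optimizing them for diagonal gains gives

$$4R_l^2D_lD_m>I. \tag{1}$$

Neither condition holds for frictionless links, whereas the linearization tolerates a small link gain without any link friction. We ask whether the nonlinear robot really needs the friction prescribed by (1). For diagonal gains, $D_m>0$ and sufficiently small link gains, we prove the following.

- Every two-link robot is globally stabilized, even if $D_l=0$.
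- For each $\kappa<1$, there are a fixed four-link robot and a ray of gains $R_l$ such that a periodic solution exists whenever $4R_l^2D_lD_m\le\kappa I$, although the linearization is Hurwitz. Hence the constant in (1) is optimal.
- For $\kappa<5/6$, a suitable three-link arm does the same, for any prescribed drives and ray.
- With identical drives, a folded reference and $4R_l^2D_lD_m=\kappa I$, $0<\kappa\le4/5$, a suitable three-link arm has a periodic solution that attracts an open set of initial conditions.

The closest converse results show that passivity is necessary for stability against *every* passive environment [6, 7]. Here the robot is fixed. Periodic solutions are used in [8] to rule out global regulation by scalar-gain PID control, for a rigid system with an abstractly prescribed inertia matrix. Our examples are chains of rigid bodies. They rest on closed geodesics of the inertia metric that, unlike those obtained from homotopy classes in [9], make no net turn around any joint. The tools are classical: self-motions of redundant arms [10], reduction near a nondegenerate manifold of periodic orbits [11], and Floquet theory.

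Section 2 states the problem. Section 3 proves the results in the order listed, and Section 4 discusses their limits.

**Notation:** We write $|x|_A^2=x^\top Ax$, and $A_i$ for the $i$-th entry of a diagonal matrix. The first coordinate vector is $e_1$. The spaces $C^k$ and $H^k$ consist of $2\pi$-periodic functions, with mean $\langle f\rangle$ and derivative $f'$. GAS means globally asymptotically stable, and $c$ denotes positive constants.

## 2 Model and problem setting

A *planar arm* is a serial chain of $n$ rigid links with revolute joints in a horizontal plane. Its inertia matrix $M(q)$ is smooth, positive definite, $2\pi$-periodic in each joint angle, and independent of $q_1$. Put

$$\mathcal L[q]=\tfrac{d}{dt}\big(M(q)\dot q\big)-\tfrac12\nabla_q\big(\dot q^\top M(q)\dot q\big).$$

Let $q,\theta\in\mathbb R^n$ be the link and motor angles, and $q_*$ the reference. The closed loop of [1, Proposition 2], written for $n$ links, is

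$$
\begin{aligned}
&\mathcal L[q]+D_l\dot q+K(q-\theta)=0,\\
&J\ddot\theta+D_m\dot\theta+K(\theta-q)=u=-\phi_l-\phi_m,\\
&\dot x=-R_m(\phi_m+K_cx),\\
&\dot z=\dot q-R_l\phi_l,
\end{aligned}\tag{2}
$$

where

$$\phi_{l_i}=\alpha_{l_i}\tanh(\beta_{l_i}z_i),\qquad \phi_{m_i}=\alpha_{m_i}\tanh\big(\beta_{m_i}(\theta-q_*+x)_i\big).$$

The implemented controller states are $x$ and $z-q+q_*$, so no velocity is measured. All constant matrices are diagonal. All parameters are positive, except that we allow $D_l\ge0$. The equilibrium is $q=\theta=q_*$, with the other states zero.

**Problem setting.** Fix the robot and all parameters other than $R_l$, $D_l$ and $q_*$. We want to know how large $D_l$ must be, as the link gain tends to zero, for the equilibrium of (2) to be GAS.

## 3 Stability analysis

### 3.1 Preliminary energy bound

Let $\Phi_{l_i}$ and $\Phi_{m_i}$ be the primitives of $\phi_{l_i}$ and $\phi_{m_i}$ that vanish at zero. Define

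$$H=\tfrac12\big(|\dot q|_M^2+|\dot\theta|_J^2+|q-\theta|_K^2\big),\qquad S=H+\sum_i\Phi_{m_i}+\tfrac12|x|_{K_c}^2 .$$

Along (2),

$$\dot S=-|\dot q|_{D_l}^2-|\dot\theta|_{D_m}^2-|\dot x|_{R_m^{-1}}^2-\dot\theta^\top\phi_l,\qquad \dot\Phi_{l_i}=\phi_{l_i}\dot q_i-R_{l_i}\phi_{l_i}^2. \tag{3}$$

Since $u$ is bounded, there is a constant $\bar c$, independent of $R_l,D_l,q_*$, such that

$$\dot H\le\bar c-\tfrac12|\dot\theta|_{D_m}^2. \tag{4}$$

In particular, solutions exist for all $t\ge0$. The next result is the argument of [1, 2] with the best scaling.

**Proposition 1.** *If (1) holds, the equilibrium is GAS.*

*Proof:* The function $S+\sum_ic_i\Phi_{l_i}$, with $c_i=(D_{l_i}/D_{m_i})^{1/2}$, is positive definite and proper. By (3), its derivative is $-|\dot x|^2_{R_m^{-1}}$ plus the sum of the forms

$$-D_{l_i}\dot q_i^2-D_{m_i}\dot\theta_i^2+\phi_{l_i}(c_i\dot q_i-\dot\theta_i)-c_iR_{l_i}\phi_{l_i}^2 .$$

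These are negative definite when $4c_iR_{l_i}>c_i^2/D_{l_i}+1/D_{m_i}$, which is (1). If $\dot q,\dot\theta,\dot x,\phi_l$ vanish identically, then (2) gives in turn $q=\theta$, $\phi_m=0$, $x=0$ and $\theta=q_*$. LaSalle's principle [12] completes the proof. □

### 3.2 Stabilization without link friction

When the link gain is small, only fast motions can fail to converge, and two links cannot sustain them.

**Proposition 2.** *Fix $\bar d>0$. There are constants $c_0,\varrho_0\ge1$ such that the following holds for all $q_*$, $0\le D_l\le\bar dI$ and $R_l\ge\varrho I$.*

*(i) If $\varrho\ge c_0$, the linearization at the equilibrium is Hurwitz.*

*(ii) Every solution with $c_0\big(1+\limsup_{t\to\infty}|\dot q|^2\big)\le\varrho$ converges to the equilibrium.*

*(iii) If $n=2$ and $\varrho\ge\varrho_0$, the equilibrium is GAS.*

*Proof:* (i) Remove $z$ and $\phi_l$ from the linearization. The quadratic part of $S$ is then a Lyapunov function. If $\dot\theta=\dot x=0$ identically, the motor equation makes $q$ constant, and the state is the equilibrium as before. So this system is Hurwitz.

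Its $H_\infty$ gain from motor torque to $\dot q$ is bounded on the compact set of values of $(D_l,M(q_*))$. The linearized link filter is stable and has gain at most $1/\varrho$. The small-gain theorem gives (i).

(ii) Put $V^2=1+\limsup|\dot q|^2$, and shift time so that $|\dot q|\le V$. The pair $(q-\theta,\dot\theta)$ and the state $x$ solve Hurwitz linear systems with bounded inputs, so they are bounded.

Let $\|\cdot\|$ be the norm of $L^2(0,T)$. Write $a\lesssim b$ if $a\le cb+c'$, where $c'$ is independent of $T$, and $c$ depends only on $\bar d$ and the fixed parameters. With $X=\|\dot q\|$, integration of (3) gives

$$Y:=\|\phi_l\|+\|\dot\theta\|+\|\dot x\|\lesssim X/\varrho .$$

Set $f=K(q-\theta)-\phi_m$ and $p=M\dot q$. Then $\dot\phi_m=O(|\dot\theta|+|\dot x|)$ and

$$J\ddot\theta=f-D_m\dot\theta-\phi_l,\qquad \dot f=K\dot q+O(|\dot\theta|+|\dot x|),\qquad \dot p=-f-\phi_m+O(V|\dot q|).$$

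Integrating the derivatives of the bounded functions $f^\top J\dot\theta$, $\phi_m^\top p$ and $f^\top K^{-1}p$ yields, respectively,

$$
\begin{aligned}
\|f\|^2&\lesssim (X+Y+\|f\|)Y,\\
\|\phi_m\|^2&\lesssim XY+\|\phi_m\|(\|f\|+VX),\\
X^2&\lesssim XY+\|f\|\,\|\dot p\|.
\end{aligned}
$$

The first line gives $\|f\|\lesssim\varrho^{-1/2}X$. The second then gives $\|\phi_m\|+\|\dot p\|\lesssim VX$, and the third gives $X^2\lesssim V\varrho^{-1/2}X^2$.

For $c_0$ large, $X$ is therefore bounded in $T$. Thus $\dot q,\dot\theta,\dot x,\phi_l,\phi_m,f$ are square integrable. Their derivatives are bounded, so they tend to zero. By (2), the state tends to the equilibrium.

(iii) We claim that there is $H_0$, independent of $R_l,D_l,q_*$, such that $H(0)\ge H_0$ implies $H(1)\le H(0)-1$. Otherwise, take a sequence of counterexamples with $H(0)=E^2\to\infty$. By (4), $\int_0^1|\dot\theta|^2$ is bounded and $H=E^2+O(1)$ on $[0,1]$.

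Since $\dot p_1=-K_1(q_1-\theta_1)-D_{l_1}\dot q_1$, the functions $\dot\theta/E$, $(q-\theta)/E$ and $p_1/E$ are uniformly bounded and uniformly Lipschitz. The first tends to zero in $L^2$. The second tends to zero in distributions, by the motor equation. Both therefore tend to zero uniformly, and

$$\max_{[0,1]}|q(t)-q(0)|=o(E). \tag{5}$$

Next,

$$\frac{p_1}{M_{11}}=\frac d{dt}\Big(q_1+\int_0^{q_2}\frac{M_{12}}{M_{11}}\Big).$$

By (5), the integral of $p_1/M_{11}$ over any subinterval is $o(E)$. The Lipschitz bound then forces $p_1/E\to0$ uniformly.

Finally, $|\dot q|_M^2=(p_1^2+\dot q_2^2\det M)/M_{11}$, so $|\dot q_2|\ge cE$ on $[0,1]$. As $\dot q_2$ is continuous, this contradicts (5).

The claim and (4) give $\limsup H\le H_0+2\bar c$ for every solution. Now apply (i) and (ii). □

### 3.3 Oscillations below the energy bound

With more links, an arm can move arbitrarily fast inside a bounded set of configurations.

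A *free cycle* is a nonconstant $2\pi$-periodic solution $\gamma:\mathbb R\to\mathbb R^n$ of $\mathcal L[\gamma]=0$. Let $\mathcal L_q$ denote the linearization of $\mathcal L$ at a periodic function $q$. It is a symmetric operator. We call $\gamma$ *nondegenerate* if the periodic solutions of $\mathcal L_\gamma\xi=0$ are spanned by $\gamma'$ and $e_1$.

Let $\tilde\gamma=\gamma-\langle\gamma\rangle$, let $\Gamma$ be its primitive with zero mean, and put $W=J^{-1}K$. For a diagonal matrix $\bar R>0$, define

$$B=\langle|\tilde\gamma|^2_{\bar R^{-1}W}\rangle,\qquad C=\langle|\Gamma|^2_{D_mW^2}\rangle,\qquad \kappa_\gamma=\frac{B^2}{C\,\langle|\gamma'|^2_{\bar R^{-2}D_m^{-1}}\rangle}.$$

**Proposition 3.** *Let $\gamma$ be a nondegenerate free cycle, let $0\le\kappa<\kappa_\gamma$, and fix $q_*$. For all small $\varepsilon>0$, with $R_l=\varepsilon^{-2}\bar R$, and for every $D_l\ge0$ such that $4R_l^2D_lD_m\le\kappa I$, system (2) has a nonconstant periodic solution.*

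*Proof:* Translate $\gamma$ along $e_1$ so that $\langle\gamma_1\rangle=q_{*1}$. Write $D_l=\varepsilon^4\bar D$, so that $0\le\bar D\le\frac\kappa4\bar R^{-2}D_m^{-1}$.

We seek the period $2\pi h$, where $h=\varepsilon\tau$. All estimates are uniform in $\bar D$ and in $\tau$ on compact subsets of $(0,\infty)$. In the time $s=t/h$, system (2) reads

$$
\begin{aligned}
&\mathcal L[q]+\varepsilon^4h\bar Dq'+h^2K(q-\theta)=0,&&\text{(6a)}\\
&J\theta''+hD_m\theta'+h^2[K(\theta-q)+\phi_l+\phi_m]=0,&&\text{(6b)}\\
&x'+hR_m[\phi_m+K_cx]=0,&&\text{(6c)}\\
&\tau\bar R\phi_l=\varepsilon(q'-z').&&\text{(6d)}
\end{aligned}
$$

*Step 1: the drives.* Let $q$ be near $\gamma$ in $C^2$. Each scalar equation (6d) leaves invariant an interval $|z_i|\le c\varepsilon$, on which the slope of $\phi_{l_i}$ has a positive lower bound. Hence it has exactly one periodic solution $z[q]$ there. Comparing two such solutions at an extremum of their difference shows that $q\mapsto z[q]\in C^0$ has Lipschitz constant $O(\varepsilon)$.

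Put $f=Kq-\phi_l$. Replace (6b) and (6c) by their zero-mean parts, together with the conditions that both brackets have zero mean. For $h>0$ this changes nothing. At $h=0$, the new equations say that $(\theta,x)$ is the constant minimizer of the strongly convex function

$$\tfrac12|\theta|_K^2-\langle f\rangle^\top\theta+\sum_i\Phi_{m_i}+\tfrac12|x|^2_{K_c}.$$

The implicit function theorem gives a solution $(\theta,x)\in C^2\times C^1$ that is smooth in $(f,h)$ near $(K\gamma,0)$ in $C^0\times\mathbb R$.

*Step 2: the links.* Let $\Pi f=\langle f_1\rangle e_1$. Since $M$ is independent of $q_1$, we have $\Pi\mathcal L[q]=0$ for all $q$. With $\theta$ given by Step 1, consider

$$\mathcal L[q]+\Pi K(q-\theta)+(I-\Pi)\big[\varepsilon^4h\bar Dq'+h^2K(q-\theta)\big]-\eta\gamma'=0. \tag{7}$$

The unknowns are $\eta\in\mathbb R$ and $q\in C^2$, subject to $\langle\gamma'^\top(q-\gamma)\rangle=0$.

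At $\varepsilon=0$, the pair $(\gamma,0)$ solves (7), and the derivative of the left side is

$$(\xi,\eta)\mapsto\mathcal L_\gamma\xi+k_0\Pi\xi-\eta\gamma',\qquad k_0^{-1}=K_1^{-1}+(\alpha_{m_1}\beta_{m_1})^{-1}+K_{c_1}^{-1}.$$

This map is invertible, by nondegeneracy and the Fredholm alternative. For $\varepsilon>0$, the left side of (7) changes by a map whose size and Lipschitz constant are $O(\varepsilon)$.

The contraction principle gives a locally unique solution, continuous in $\tau$, with $q=\gamma+O(\varepsilon)$ in $C^2$. Applying $\Pi$ to (7) gives $\Pi K(q-\theta)=0$. So (6a) holds with right side $\eta\gamma'$, and it remains to make $\eta$ vanish.

*Step 3: the power balance.* Multiply this equation by $q'$, multiply (6b) by $\theta'$, and add the means:

$$\eta\langle\gamma'^\top q'\rangle=\varepsilon^4h\langle|q'|^2_{\bar D}\rangle+h\langle|\theta'|^2_{D_m}\rangle+h^2\langle\theta'^\top\phi_l\rangle+h^2\langle\theta'^\top\phi_m\rangle .$$

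Up to $O(\varepsilon)$, the functions $\theta$ and $x$ are constant and $\phi_l$ is zero. Hence the brackets in (6b) and (6c) equal $-K\tilde\gamma+O(\varepsilon)$ and $O(\varepsilon)$. It follows that

$$\theta''=h^2\big(W\tilde\gamma+O(\varepsilon)\big),\qquad\theta'=h^2\big(W\Gamma+O(\varepsilon)\big),\qquad x'=O(\varepsilon^2).$$

Thus $\phi_m-\langle\phi_m\rangle=O(\varepsilon^2)$, and the last term of the balance is $O(\varepsilon^6)$. By (6d) and integration by parts,

$$\langle\theta'^\top\phi_l\rangle=-\frac\varepsilon\tau\langle\theta''^\top\bar R^{-1}(q-z)\rangle=-\varepsilon^3\tau\big(B+O(\varepsilon)\big).$$

With $A=\langle|\gamma'|^2_{\bar D}\rangle$, we obtain

$$\eta\langle\gamma'^\top q'\rangle=\varepsilon^5\tau\big(A-B\tau^2+C\tau^4+O(\varepsilon)\big). \tag{8}$$

By assumption, $4AC\le(\kappa/\kappa_\gamma)B^2$. The polynomial in (8) is therefore negative at $\tau^2=B/(2C)$ and positive at $\tau^2=2B/C$, uniformly in $\bar D$. For small $\varepsilon$, $\eta$ vanishes in between. □

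**Remark 1.** The three terms in (8) are the loss in the links, the power supplied by the link feedback, and the loss in the motors. The arm can run through $\gamma$ at any speed, so stability requires a net loss at every $\tau$. The resulting speeds are of order $\varepsilon^{-1}$, which matches the order $\sqrt\varrho$ in Proposition 2(ii).

The Cauchy–Schwarz inequality gives $\kappa_\gamma\le1$, in agreement with Proposition 1. Our main result is that planar arms come arbitrarily close to equality.

**Proposition 4.** *Let $J,D_m,R_m,K_c$ and the parameters $\alpha,\beta$ be given.*

*(i) For every $\kappa<5/6$ and all $K,\bar R$, some planar three-link arm has a nondegenerate free cycle with $\kappa_\gamma>\kappa$.*

*(ii) For every $\kappa<1$, there are $K,\bar R$ and a planar four-link arm with the same property.*

*In both cases, fix $q_*$ and let $R_l=\varepsilon^{-2}\bar R$ with $\varepsilon$ small. For every $D_l\ge0$ with $4R_l^2D_lD_m\le\kappa I$, the linearization is Hurwitz but the equilibrium is not GAS.*

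*Proof:* The last assertion follows from Propositions 2(i) and 3. For the construction, we use a heavy payload to hold the tip almost still while the links move as a four-bar linkage.

Take links 1–3 of the Appendix. Their lengths are $1,\ell,\ell$, where $4\ell^2=1-\nu^2$ and $\nu>0$ is small. Write their absolute angles as $\varphi$, $\pi+\chi+\psi$ and $\pi+\chi-\psi$. Then

$$q=(\varphi,\ \pi+\chi-\varphi+\psi,\ -2\psi),$$

and the tip is at $P=e^{i\varphi}-2\ell\cos\psi\,e^{i\chi}$. The inertia metric is

$$m|dP|^2+g,\qquad g=d\varphi^2+\nu^7(d\chi^2+d\psi^2).$$

*Step 1: motions with the tip fixed.* Let $r=\nu\rho$ with $\rho\in[\frac12,2]$, and put $a=\arccos\big(\frac\nu2(\rho+\rho^{-1})\big)$. The equation $P=r$ holds if

$$\chi=\varphi+\arg(1-re^{-i\varphi}),\qquad 4\ell^2\sin^2\psi=2r(\cos\varphi-\cos a).$$

With $\operatorname{sinc}t=\sin t/t$, a smooth loop of solutions is

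$$\varphi=a\cos v,\qquad \psi=\arcsin\Big(\frac{a\sqrt r}{2\ell}\,\sin v\,\big[\operatorname{sinc}(a\cos^2\tfrac v2)\operatorname{sinc}(a\sin^2\tfrac v2)\big]^{1/2}\Big).$$

Its length in the metric $g$ is $L=a\int_0^{2\pi}w\,dv$, where

$$w=(\sin^2v+\nu^7f)^{1/2},\qquad f=(\chi_v^2+\psi_v^2)/a^2 .$$

The function $f$ and its first two $\rho$-derivatives are bounded uniformly in $\nu$. Moreover $f\ge c\nu$, because $\chi_v=-(1+O(\nu))a\sin v$, and $|\psi_v|\ge c\sqrt\nu$ near $v=0,\pi$. Hence

$$w\ge c\nu^4,\qquad w-|\sin v|=O(\nu^3),\qquad w_\rho=O(\nu^3),\qquad w_{\rho\rho}=O(\nu^2).$$

Consequently, together with two derivatives in $\rho$,

$$L=2\pi-2\nu(\rho+\rho^{-1})+O(\nu^2).$$

So $L(r)$ has a nondegenerate maximum at some $r_0=\nu(1+O(\nu))$.

*Step 2: the waveform.* Parametrize each loop by its normalized arclength $\sigma=\frac{2\pi a}L\int_0^vw$, and follow the loop $r=r_0$ with $\sigma=s$. Then $|\varphi'|\le L/2\pi<1$, $\varphi(0)=a$ and $\varphi(\pm\pi)=-a$.

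As $\nu\to0$, we have $a\to\pi/2$. So $\varphi$ converges uniformly to the triangle wave $\Lambda(s)=\pi/2-|s|$, $|s|\le\pi$. The convergence holds in $H^1$, since $|\varphi'|\le|\Lambda'|$. Furthermore,

$$\langle\psi'^2\rangle\le c\nu\int_0^{2\pi}\frac{dv}w=O\big(\nu\log\tfrac1\nu\big),\qquad(\chi-\varphi)'=O(\nu).$$

Thus $q\to(\Lambda,\pi,0)$ in $H^1$. The mean squares of $\Lambda'$, of $\Lambda$, and of its zero-mean primitive are

$$1,\qquad\pi^2/12,\qquad\pi^4/120. \tag{9}$$

For the limit curve, the quotient defining $\kappa_\gamma$ therefore equals $120/144=5/6$, whatever the drives and $\bar R$.

*Step 3: finite payload.* Fix $\nu$. Rotating the loops about the base by an angle $\omega$ gives local coordinates $(\omega,r,\sigma)$, with $P=re^{i\omega}$.

Free cycles are critical points of the action $\frac12\langle|q'|_M^2\rangle$, which is invariant under rotations and time shifts. The directions $e_1$ and $q'$ of these symmetries complement the slice $\langle\omega\rangle=\langle\sigma-s\rangle=0$. So a nondegenerate critical point on the slice is a nondegenerate free cycle.

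Put $\delta=m^{-1/2}$ and write

$$\omega=\delta\tilde\omega,\qquad r=\bar r+\delta\tilde r,\qquad\sigma=s+\tilde\sigma,$$

where $\bar r$ is constant and the other three unknowns have zero mean. The action extends smoothly to $\delta=0$, where it equals

$$\tfrac12\langle\tilde r'^2+\bar r^2\tilde\omega'^2\rangle+\frac{L(\bar r)^2}{8\pi^2}\big(1+\langle\tilde\sigma'^2\rangle\big).$$

This has a nondegenerate critical point at $\bar r=r_0$, $\tilde\omega=\tilde r=\tilde\sigma=0$. Apply the implicit function theorem to the Euler–Lagrange equations, in any $C^k$ with $k\ge2$. For large $m$, it gives a nondegenerate free cycle that depends smoothly on $\delta$ and tends to the loop of Step 2. This proves (i).

*Step 4: a fourth link.* The identity $\sin\Lambda(s)=\cos s$ allows us to turn the triangle wave into a sinusoid. Mount the three-link arm at the end of link 0 of the Appendix, whose angle is $\varphi_0$. Keep absolute angles for the other links, and measure $P$ from the mounting point. The kinetic energy acquires the additional terms

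$$\tfrac12N\dot\varphi_0^2+\dot\varphi_0\operatorname{Im}(e^{-i\varphi_0}\dot Z),\qquad Z=be^{i\varphi}+mP .$$

Here $Z$ is the first mass moment of links 1–3. The parameter $b$ can be made arbitrarily large without changing their inertia metric.

Write $\varphi_0=\bar\varphi+N^{-1/2}\tilde\varphi$ with $\langle\tilde\varphi\rangle=0$, and use the same slice. At $N=\infty$, the action is that of the three-link arm plus $\frac12\langle\tilde\varphi'^2\rangle$. For each constant $\bar\varphi$, we can therefore solve the critical point equations in all the other variables, smoothly in $N^{-1/2}$. Evaluating $Z$ on the three-link cycle, we get

$$\varphi_0-\bar\varphi=-N^{-1}\operatorname{Im}\big(e^{-i\bar\varphi}(Z-\langle Z\rangle)\big)+O(N^{-3/2}). \tag{10}$$

Up to a term independent of $\bar\varphi$, the reduced action is

$$\frac1{4N}\operatorname{Re}\big(e^{-2i\bar\varphi}\langle Z'^2\rangle\big)+O(N^{-3/2}),$$

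and the error bound also holds for its derivatives in $\bar\varphi$. As $b\to\infty$ and then $m\to\infty$, the number $-\langle Z'^2\rangle/b^2$ tends to

$$\langle\varphi'^2e^{2i\varphi}\rangle=\frac L{4\pi^2}\int_0^{2\pi}\frac{a\sin^2v}{w}e^{2ia\cos v}\,dv=\frac{L\sin2a}{2\pi^2}+O(\nu^3)=\frac{2\nu}\pi+O(\nu^2).$$

This is nonzero and has argument $O(\nu)$. The reduced action thus has a nondegenerate critical point $\bar\varphi=O(\nu)$. By a Schur complement, it gives a nondegenerate free cycle of the four-link arm.

Choose in turn $\nu$ small and $m,b,N$ large. By (10), the oscillation of the base joint, after multiplication by a constant, is as close as we wish in $H^1$ to $\sin\Lambda=\cos s$.

With the arm now fixed, take $K_i$ small and $\bar R_i$ large at the other three joints. Their contributions to $\kappa_\gamma$ become negligible. Since the quotient for $\cos s$ equals 1, this proves (ii). □

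### 3.4 Attracting oscillations

A periodic solution rules out GAS, but almost every other solution might still converge to the equilibrium. We now show that convergence can fail on an open set. The drives are *identical* if their parameters and controller gains are the same at all joints. We then treat the diagonal matrices as scalars.

**Proposition 5.** *Let the drives be identical, let $0<\kappa\le4/5$, and take $q_*=(0,\pi,0)$. There is a planar three-link arm such that, for $R_l=\varepsilon^{-2}\bar R$, $4R_l^2D_lD_m=\kappa$ and all small $\varepsilon$, system (2) has a nonconstant, orbitally asymptotically stable periodic solution.*

*Proof:* Take the arm of Proposition 4(i), with $\nu$ small and then $m$ large. By the Andronov–Witt theorem [13], it suffices to show that the Floquet multiplier 1 is algebraically simple and that all the others lie in the open unit disc.

*Step 1: choice of the orbit.* With $y=(\tau^2\bar RD_mW)^{-1}$, the polynomial in (8) vanishes when

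$$\tfrac\kappa4y^2\langle|\gamma'|^2\rangle-y\langle|\tilde\gamma|^2\rangle+\langle|\Gamma|^2\rangle=0 .$$

The three means are close to (9), so the left side is negative at $y=2.2$. Let $y>2.2$ be the larger root. Using (9) again,

$$\tfrac\kappa4y^2+y>3. \tag{11}$$

The root is simple. By (8), there is a periodic solution whose parameter $\tau$ is within $O(\varepsilon)$ of the corresponding value.

Reflection about the folded configuration $q_*$, combined with $s\mapsto s+\pi$, preserves the three-link construction and equation (7). By local uniqueness, $\gamma-q_*$ and the deviation of the periodic solution from equilibrium change sign under $s\mapsto s+\pi$. We call such functions *antiperiodic*.

The variational equations therefore have period $\pi$. Their Floquet solutions are $e^{\lambda s}$ times a $\pi$-periodic or an antiperiodic function, with $|\operatorname{Im}\lambda|\le\frac12$. Put $\partial=d/ds+\lambda$ and

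$$\mathcal L_q(\lambda)=e^{-\lambda s}\mathcal L_qe^{\lambda s},\qquad \mathcal F(\lambda)=\tfrac\kappa4y^2\partial+y\partial^{-1}+\partial^{-3},$$

where $\mathcal F$ acts on antiperiodic functions. A prime on these operators denotes $d/d\lambda$.

The transpose of $\mathcal L_q(\lambda)$ is $\mathcal L_q(-\lambda)$. The operator $\mathcal F'(0)$ has symbol $\frac\kappa4y^2+yk^{-2}-3k^{-4}$ on the odd harmonics $k$, so it is positive definite by (11). Finally, reparametrizing $\gamma$ and using the symmetry of $\mathcal L_\gamma$ gives, for scalar $f$ and vector $\Xi$,

$$\mathcal L_\gamma(f\gamma')=f''M\gamma',\qquad\gamma'^\top\mathcal L_\gamma\Xi=(\gamma'^\top M\Xi)''. \tag{12}$$

*Step 2: the free arm.* For real $\varpi$, the Hermitian form $-\langle\bar\xi^\top\mathcal L_\gamma(i\delta\varpi)\xi\rangle$ is the second variation of the action along $e^{i\delta\varpi s}\xi$. Write the components of $\xi$ in the coordinates $(\omega,r,\sigma)$ as

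$$(a_0+\delta a_1,\ b_0+\delta b_1,\ \xi_\sigma),$$

with $a_0,b_0$ constant and $a_1,b_1$ of zero mean. The form extends smoothly to $\delta=0$, where it equals

$$r_0^2\varpi^2|a_0|^2+(\varpi^2-\varpi_0^2)|b_0|^2+\Big\langle r_0^2|a_1'|^2+|b_1'|^2+\frac{L^2}{4\pi^2}|\xi_\sigma'|^2\Big\rangle .$$

Here $\varpi_0^2=-L(r_0)L_{rr}(r_0)/4\pi^2>0$.

Suppose $\xi$ is $\pi$-periodic. Then $b_0=\langle\xi_\sigma\rangle=0$. The minimum of the form subject to $a_0=1$ is smooth in $(\delta,\varpi)$ and even in $\varpi$. It vanishes at $\varpi=0$ and equals $r_0^2\varpi^2$ at $\delta=0$. Hence, for large $m$, the eigenvalue of $\mathcal L_\gamma(\lambda)$ issuing from $e_1$ is

$$I_*\lambda^2+O(\lambda^4),\qquad I_*>0. \tag{13}$$

Suppose $\xi$ is antiperiodic. Then $a_0=0$. Impose $\langle\gamma'^\top M\xi\rangle=0$. This determines $\langle\xi_\sigma\rangle$ smoothly in $\delta$, because $r'$ and $\omega'$ are $O(\delta^2)$ along $\gamma$. The minimum of the form subject to $b_0=1$ equals $\varpi^2-\varpi_0^2$ at $\delta=0$. So it has a zero $\varpi$ near $\varpi_0>0$, with positive slope.

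Let $\Omega=\delta\varpi$, and let $\zeta$ be the minimizer. Then $\mathcal L_\gamma(i\Omega)\zeta$ is a multiple of $M\gamma'$. Pairing with $\gamma'$ and using (12) shows that the multiple is zero. The positive slope means that $\langle\bar\zeta^\top\mathcal L_\gamma'(i\Omega)\zeta\rangle\in i\mathbb R_{>0}$.

By (12), $e^{i\Omega s}\gamma'^\top M\zeta$ is affine in $s$, and hence zero. The minimizer has $a_1,b_1=O(\delta)$, so its first two components have imaginary parts $O(\delta^2)$. Solving $\gamma'^\top M\zeta=0$ for the third gives $\operatorname{Im}\zeta=O(\delta^2)$ in $H^1$. Since $\mathcal F$ is skew-Hermitian on the imaginary axis, the number

$$\langle\bar\zeta^\top\mathcal F(i\Omega)\zeta\rangle=i\Omega\,\langle(\operatorname{Re}\zeta)^\top\mathcal F'(0)\operatorname{Re}\zeta\rangle+O(\delta^2)$$

also lies in $i\mathbb R_{>0}$ for large $m$. Therefore

$$\frac{\langle\bar\zeta^\top\mathcal F(i\Omega)\zeta\rangle}{\langle\bar\zeta^\top\mathcal L_\gamma'(i\Omega)\zeta\rangle}>0. \tag{14}$$

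The solutions $\gamma'$, $s\gamma'$ and $e_1$, together with Liouville's formula, show that the six Floquet exponents of $\mathcal L_\gamma$ are $0,0,0,0,\pm i\Omega$. We now fix $m$ and let $\varepsilon\to0$.

*Step 3: antiperiodic modes of the closed loop.* The variational equations of (6) are

$$
\begin{aligned}
&\mathcal L_q(\lambda)\xi+\varepsilon^4h\bar D\partial\xi+h^2K(\xi-\hat\theta)=0,\\
&J\partial^2\hat\theta+hD_m\partial\hat\theta+h^2[K(\hat\theta-\xi)+A_l\hat z+A_m(\hat\theta+\hat x)]=0,\\
&\partial\hat x+hR_m[A_m(\hat\theta+\hat x)+K_c\hat x]=0,\\
&\tau\bar RA_l\hat z=\varepsilon\partial(\xi-\hat z).
\end{aligned}\tag{15}
$$

The slopes $A_l,A_m$ of $\phi_l,\phi_m$ converge uniformly to positive constants. In first-order form, the only unbounded coefficient is the one that damps $\hat z$. So Gronwall's inequality bounds $\operatorname{Re}\lambda$ from above, uniformly in $\varepsilon$. For bounded $\lambda$, testing the last equation with $\hat z$ gives $\|\hat z\|_{L^2}\le c\varepsilon\|\xi\|_{H^1}$.

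On antiperiodic functions, $\partial^{-1}$ is bounded. Eliminating $\hat z,\hat x,\hat\theta$ reduces (15) to $\mathcal T(\lambda)\xi=0$, where

$$\mathcal T=\mathcal S+h^5D_mW^2\mathcal F+O(\varepsilon^6),\qquad\mathcal S=\mathcal L_q(\lambda)+h^2K-h^4KW\partial^{-2}.$$

These operators from $H^2$ to $L^2$ are analytic in $\lambda$, and the estimate is locally uniform for $|\operatorname{Im}\lambda|<1$. Since $\mathcal T\to\mathcal L_\gamma(\lambda)$, exponents with $\operatorname{Re}\lambda\ge0$ can accumulate only at $0$ and $\pm i\Omega$.

At each of these points, $\mathcal L_\gamma(\lambda)$ is self-adjoint with a one-dimensional antiperiodic kernel. Nearby, $\mathcal T$ and $\mathcal S$ therefore have simple small eigenvalues $\mu_{\mathcal T}$ and $\mu_{\mathcal S}$, analytic in $\lambda$. First-order perturbation theory [14] gives, locally uniformly,

$$\mu_{\mathcal T}=\mu_{\mathcal S}+h^5D_mW^2\Big(\frac{\langle\xi_-^\top\mathcal F\xi_+\rangle}{\langle\xi_-^\top\xi_+\rangle}+o(1)\Big), \tag{16}$$

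where $\xi_-$ and $\xi_+$ are the left and right eigenvectors of $\mathcal L_\gamma(\lambda)$.

The function $\mu_{\mathcal S}$ is real on the imaginary axis, so its simple zero near $i\Omega$ is imaginary. By (14) and (16), the zero of $\mu_{\mathcal T}$ lies strictly to its left. The same holds near $-i\Omega$ by conjugation.

Near $0$, the function $\mu_{\mathcal S}$ is even. By (12), $\xi_\pm=\gamma'+O(\lambda^2)$, and $\mu_{\mathcal T}$ converges to a function $c\lambda^2+O(\lambda^4)$ with $c>0$. So $\mu_{\mathcal T}$ has exactly two zeros there. One is $\lambda=0$, with eigenvector $q'$. Since $\mathcal F'(0)$ is positive definite, (16) gives $\mu_{\mathcal T}'(0)>0$. Thus the trivial exponent has no Jordan chain, and the other zero is negative.

*Step 4: $\pi$-periodic modes.* Suppose that such modes exist with $\operatorname{Re}\lambda\ge0$ along a sequence $\varepsilon\to0$. Normalize them by

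$$\|\xi\|_{H^2}+\|\hat\theta\|_{L^2}+\|\hat x\|_{L^2}=1.$$

At a nonzero accumulation point of $\lambda$, the elimination in Step 3 would give a $\pi$-periodic null vector of $\mathcal L_\gamma(\lambda)$. Step 2 excludes this, so $\lambda\to0$.

By (15), up to $o(1)$, $\xi$ is a multiple $\xi_0e_1$, and $\hat\theta,\hat x$ equal their means $\theta_0,x_0$. Since $\mathcal L_qe_1=0$, the small eigenvalue of $\mathcal L_q(\lambda)$ is even and vanishes at zero. By (13), it equals $(I_*+o(1))\lambda^2$. Its left eigenvector is $e_1+o(1)$, and we take $\xi_0$ to be the pairing of this vector with $\xi$.

Pair the first equation of (15) with the same vector, and average the next two. With $p=\lambda/h$ and $a_m=\alpha_m\beta_m$, we get

$$
\begin{aligned}
&(I_*+o(1))p^2\xi_0+K(\xi_0-\theta_{0,1})=o(1),\\
&(Jp^2+D_mp)\theta_0+K(\theta_0-\xi_0e_1)+a_m(\theta_0+x_0)=o(1),\\
&px_0+R_m[a_m(\theta_0+x_0)+K_cx_0]=o(1).
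\end{aligned}
$$

If $|p|\to\infty$ along a subsequence, then $\xi_0,\theta_0,x_0\to0$, against the normalization.

Otherwise, a limit of $p$ is an eigenvalue, with nonnegative real part, of a decoupled linear system. This system consists of a one-link robot of inertia $I_*$ without link feedback, and two drives whose links are clamped. All three are Hurwitz by the energy argument in Proposition 2(i). This contradiction completes the proof. □

## 4 Conclusions and future work

For the two-link robots considered in [1], natural link friction can be dispensed with once the link gain is small. This does not extend to longer chains. For four links, the energy bound (1) has the best possible constant, and the oscillations below it are not detected by the linearization. With three links, such oscillations can attract an open set of initial conditions.

The examples use widely separated masses and inertias, and the four-link example also uses soft distal springs. We have not computed $\varrho_0$ or the admissible range of $\varepsilon$. It remains open whether three links can close the gap between $5/6$ and $1$, and whether attracting oscillations exist for $\kappa$ arbitrarily close to $1$.

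## Appendix

The table lists the links used in Proposition 4. Each center of mass lies on the line of its link, at the stated distance from the proximal joint. Link 0 is present only in the four-link arm.

| Link | Length | Mass | Center of mass | Central moment of inertia |
|---|---|---|---|---|
| 0 | $1$ | $1$ | $0$ | $N-m_1-m-\frac12$ |
| 1 | $1$ | $m_1$ | $1/(2\sqrt{m_1})$ | $\frac14$ |
| 2 | $\ell$ | $\frac12$ | $0$ | $\nu^7/2$ |
| 3 | $\ell$ | $m$ | $\ell$ | $\nu^7/2$ |

The inertia metric of the three-link arm does not depend on $m_1\ge1$, while $b=(1+\sqrt{m_1})/2$.
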